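# How Large Can the Sufficient Statistic Be in Fixed Effect Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arkhangelsky and Imbens [2018] remove cluster-level confounding by conditioning on the cluster average of a sufficient statistic. They leave open how the dimension of that statistic trades off against cluster size. We determine this trade-off for treatment effects in a version of their Gaussian example with $d$ covariates, identity covariance, bounded outcomes and good overlap within clusters. There are $m\ge4$ units per cluster and $N$ units in all. The overlap set on which their estimator is defined contains no sampled unit, with probability tending to one, once $d\ge3(m+1)\log N$. Estimation remains possible far beyond this point. If $d/m=(\log N)^\gamma$ with $\gamma\ge1$, the minimax error is $N^{-1/(2\gamma)+o(1)}$ for the average effect in clusters with enough treated and control units. It is $N^{-1/(\gamma+1)+o(1)}$ if any convex average of effects is an acceptable target, or if the effect is constant. Uniformly consistent estimation is possible exactly when $d/m\le N^{o(1)}$. When $m\to\infty$, the same threshold governs the worst case over exponential families with bounded natural parameters, a sub-exponential moment condition, and a carrier that does not depend on treatment.

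**Keywords:** fixed effects, clustering, sufficient statistics, overlap, minimax lower bounds, Padé approximation.

## 1 Introduction

Consider a researcher who observes a few units in each of many clusters, and who believes that a binary treatment is unconfounded given covariates and cluster membership. Arkhangelsky and Imbens [2018], henceforth AI, show that if covariates and treatment follow an exponential family within clusters, the cluster label can be replaced by the cluster average of the sufficient statistic. A richer statistic makes this assumption more credible. It also reveals more about each unit's treatment, and so erodes overlap. AI hold the statistic fixed and list the trade-off between its dimension, the cluster size and estimation rates as an open problem. In this paper we ask how large the statistic can be before no method can estimate a treatment effect.

We work mainly in a $d$-variate version of AI's Gaussian example, with identity covariance and at least four units per cluster. Within each cluster, the treatment probability is bounded away from zero and one, and the treated and control covariate means are a bounded distance apart. Outcomes are bounded, and they depend on the covariates and the cluster in an unrestricted way. A researcher who knew the cluster parameters could estimate average effects at rate $N^{-1/2}$ in any dimension.

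We find that the limit of conditioning and the limit of the data are far apart. Conditioning on the sufficient statistic leaves no overlap once $d/m$ exceeds a multiple of $\log N$. Yet polynomial rates are attainable when $d/m$ is any power of $\log N$, and we find their exact exponents. Uniform consistency fails only when $d/m$ is a power of $N$. These results hold whether the cluster size is fixed or growing.

The usual response to poor overlap is to change the estimand (Crump et al. [2009]). Our bounds say how much that can achieve. At $d=m(\log N)^3$, for example, the best choice of a convex weighted effect improves the exponent from $1/6$ to $1/4$. No estimator does better, even if the effect is known to be constant.

The conditioning approach builds on Mundlak [1978] and is developed in Arkhangelsky and Imbens [2024] and Ben-Michael et al. [2026]. To our knowledge, this literature has no minimax results for a growing statistic. The closest results concern a single population. Yadlowsky [2022], Jiang et al. [2022] and Celentano and Wainwright [2023] take the dimension proportional to the sample size and use linear outcome models. Wang and Shah [2020] allow general outcome regressions under a sparse propensity score, and Zeng et al. [2024] give minimax bounds for discrete covariates. Here each cluster has its own dense propensity score and its own arbitrary outcome regression, and the number of parameters per observation diverges. Unlike in D'Amour et al. [2021], the loss of overlap is caused by conditioning on sample averages and is absent from the population.

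Several of our tools are borrowed. Estimating a polynomial approximation without bias, and proving optimality by matching moments, follows Lepski et al. [1999] and Cai and Low [2011]. Related higher-order corrections appear in Robins et al. [2008], Bonhomme et al. [2024] and Beyhum et al. [2026]. Cancelling Gaussian noise with imaginary noise is due to Stefanski [1989], and McCaffrey et al. [2013] use unbiased estimates of propensity weights under measurement error. Our lower bounds hide a moment-matched function along a random direction, as in Diakonikolas et al. [2017], although our bounds apply to all estimators. The sharp exponents require two further ingredients: positive weights built from Padé approximants, and a least favorable distribution built from a complex Gaussian direction and a holomorphic outcome regression.

## 2 Conditioning on a Large Sufficient Statistic

In this section we introduce the model and show where conditioning stops working.

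### 2.1 The Set Up

There are $n$ clusters of $m$ units each, and $N=nm$. For unit $i$ in cluster $c$ we observe covariates $X_{ci}$, a treatment $W_{ci}\in\{0,1\}$ and the outcome $Y_{ci}=Y_{ci}(W_{ci})$. We drop subscripts when possible.

**Assumption 2.1.** (Clustered sampling and unconfoundedness) *Clusters are i.i.d., and cluster $c$ has an unobserved characteristic $U_c$. Given $U_c$, its $m$ tuples $(Y(0),Y(1),W,X)$ are i.i.d. Moreover $|Y(w)|\le1$ and*
$$W\perp\!\!\!\perp (Y(0),Y(1))\mid X,U.$$

**Assumption 2.2.** (Gaussian family) *We have $m\ge4$. For known constants $\eta\in(0,1/2]$ and $\kappa>0$,*
$$\eta\le \mathrm{pr}(W=1\mid U)\le1-\eta,\qquad X\mid W=w,U\sim\mathcal N(\mu_w(U),I_d),\qquad |\mu_1(U)-\mu_0(U)|\le\kappa .$$

Let $\mathcal P$ be the set of distributions satisfying both assumptions. This is the example in Section 3.3 of AI, with $d$ covariates and unit variances. The sufficient statistic $\overline S_c=(\overline W_c,\overline X_c,\overline{WX}_c)$ has dimension $2d+1$. Define
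$$\rho:=1+d/m .$$
We write $C$ for constants that depend only on $(\eta,\kappa)$ and may change from line to line. Subscripts indicate further dependence.

### 2.2 The Loss of Overlap

AI's doubly robust estimator averages over units whose propensity score $e_{ci}:=\mathbb E[W_{ci}\mid X_{ci},\overline S_c]$ is bounded away from zero and one.

**Proposition 1.** (Loss of overlap) *For every $P\in\mathcal P$ and $\epsilon\in(0,1/2)$,*
$$\mathrm{pr}(\epsilon\le e_{ci}\le1-\epsilon)\le\epsilon^{-1}(1+1/m)^{-d/2}.$$
*If $d\ge3(m+1)\log N$, the probability that any sampled unit has $\epsilon\le e_{ci}\le1-\epsilon$ is at most $\epsilon^{-1}N^{-1/2}$.*

The proof is in Appendix A.

Comment 1: The proposition concerns the true score $e_{ci}$, so better estimation of that score cannot help. It does not conflict with AI's theorems, which hold $d$ fixed. □

## 3 The Trade-off between Dimension and Cluster Size

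In this section we state the main results. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 3.1 Three Estimation Problems

Let $\tau(x,u):=\mathbb E[Y(1)-Y(0)\mid X=x,U=u]$ and $\tau:=\mathbb E[\tau(X,U)]$. Small clusters may lack treated or control units, and like AI we set such clusters aside. Let $r:=\max\{1,\lfloor\eta m/4\rfloor\}$, and let $B$ be the set of clusters with at least $2r$ treated and $2r$ control units. Define
$$\tau_c:=\frac1m\sum_{i=1}^m\mathbb E[Y_{ci}(1)-Y_{ci}(0)\mid W_{ci},U_c],\qquad \tau_B:=\frac1{|B|}\sum_{c\in B}\tau_c,$$
with $\tau_B:=\tau$ if $B$ is empty. This estimand involves no trimming on covariates.

A researcher may instead accept any convex average of the conditional effects. All such averages lie in the interval
$$\mathcal I(P):=[\operatorname{ess\,inf}\tau(X,U),\ \operatorname{ess\,sup}\tau(X,U)].$$
This covers weights that depend on the data or on $P$. In particular, it covers AI's estimand for every choice of overlap set.

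Finally, let $\mathcal P_{\rm const}\subset\mathcal P$ consist of the distributions for which $\tau(X,U)$ is constant. The three minimax risks are
$$\mathcal R_{\rm ate}:=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau_B|,\qquad
\mathcal R_{\rm any}:=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\operatorname{dist}(\hat\tau,\mathcal I(P)),\qquad
\mathcal R_{\rm const}:=\inf_{\hat\tau}\sup_{\mathcal P_{\rm const}}\mathbb E|\hat\tau-\tau|.$$
By construction $\mathcal R_{\rm const}\le\mathcal R_{\rm any}\le\mathcal R_{\rm ate}$.

### 3.2 Minimax Results

Limits are taken along arbitrary sequences $(n,m,d)$ with $N\to\infty$ and $(\eta,\kappa)$ fixed.

**Theorem 1.** (Minimax exponents) *Under Assumptions 2.1–2.2, suppose $\log\rho/\log\log N\to\gamma\in[0,\infty)$, and let $\bar\gamma:=\max\{\gamma,1\}$. Then*
$$\mathcal R_{\rm ate}=N^{-\frac1{2\bar\gamma}+o(1)},\qquad \mathcal R_{\rm any}=N^{-\frac1{\bar\gamma+1}+o(1)},\qquad \mathcal R_{\rm const}=N^{-\frac1{\bar\gamma+1}+o(1)}.$$
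*If also $m/\log N\to\infty$ and $m=N^{o(1)}$, the first statement holds with the population effect $\tau$ in place of $\tau_B$.*

Comment 2: For every $\gamma>1$ the overlap set contains no sampled unit with probability tending to one, and yet all three risks decay polynomially. The exponents leave $1/2$ at the scale $d\approx m\log N$ that appears in Proposition 1. □

Comment 3: Changing the estimand strictly improves the exponent when $\gamma>1$, but by a factor less than two. Assuming constant effects brings no further improvement in the exponent. □

**Theorem 2.** (Consistency threshold) *Under Assumptions 2.1–2.2, for every integer $k\ge1$ there is a constant $c_k>0$, depending only on $k$ and $\kappa$, such that for all $(n,m,d)$*
$$\mathcal R_{\rm const}\ge c_k\min\{1,\ \rho^k/\sqrt N\}.\tag{3.1}$$
*Each of the three risks tends to zero if and only if $\log\rho=o(\log N)$.*

Comment 4: By (3.1), if $d/m\to\infty$, however slowly, no convex average of effects can be estimated at rate $N^{-1/2}$ uniformly over $\mathcal P$. If $d/m\ge N^b$ for some $b>0$, the risk stays bounded away from zero even for a constant effect. □

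### 3.3 The Least Favorable Example

The lower bounds rest on one family. Let $D:=\lfloor d/2\rfloor$ and $s:=\kappa/4$. Identify the first $2D$ covariates with a vector in $\mathbb C^D$, and let any remaining covariate be independent noise. Write $\mathcal{CN}$ for the circular complex Gaussian distribution, so that $\mathcal N(0,I_{2D})$ becomes $\mathcal{CN}(0,2I_D)$.

The cluster characteristic is $U=\theta\sim\mathcal{CN}(0,(s^2/D)I_D)$. Treatment is a fair coin independent of $\theta$, and $\mu_w=(2w-1)\theta$. Given a function $G:\mathbb C\to[-1,1]$, the potential outcomes take the values $\pm1$, are independent of each other and of $W$ given $(X,\theta)$, and have means
$$\mathbb E[Y(w)\mid X,\theta]=(2w-1)\,G\big((2w-1)X^*\theta/s^2\big).\tag{3.2}$$
Call this distribution $\widetilde P_G$. Conditioning $\theta$ on the event $\Omega:=\{|\theta|\le2s\}$ gives a distribution $P_G\in\mathcal P$.

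Let $\zeta:=(2W-1)X^*\theta/s^2$. The conditional effect is $G(\zeta)+G(-\zeta)$. Given the covariates and treatments of the whole cluster, $\zeta$ is complex Gaussian under $\widetilde P_G$, with a mean within about $\rho^{-1/2}$ of $1$. The expectation of a holomorphic polynomial under such a distribution is its value at the mean. A polynomial with a zero of high order at $1$ therefore leaves almost no trace in the data. We use rescaled and truncated real parts of
$$H_1(z):=(1-z)^L,\qquad H_2(z):=\frac{\int_z^1(1-y^2)^{L-1}dy}{\int_0^1(1-y^2)^{L-1}dy}.\tag{3.3}$$
Both vanish to order $L$ at $1$. The second also satisfies $H_2(z)+H_2(-z)=2$, which makes the effect constant. It pays for this with about twice the degree, and that is the source of the two exponents.

## 4 Estimating Average Treatment Effects

In this section we construct estimators that attain the exponents in Theorem 1.

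### 4.1 Polynomial Weights

Fix a cluster $c\in B$. Let $f_w$ be its covariate density in arm $w$, and put $\delta:=\mu_1-\mu_0$ and $\bar\mu:=(\mu_0+\mu_1)/2$. The log density ratio is
$$t(x):=\log\{f_1(x)/f_0(x)\}=\delta^\top(x-\bar\mu).$$
Although $t$ is poorly estimated when $d\gg m$, polynomials in $t$ can be estimated without bias.

Form $\hat\delta$ and $\hat\mu$, the sample analogs of $\delta$ and $\bar\mu$, from the first $r$ units of each arm. For a real polynomial $q$ define
$$\hat q(x):=\mathbb E_{\xi,\xi'}\Big[q\big((\hat\delta+\mathrm i\xi)^\top(x-\hat\mu-\mathrm i\xi')\big)\Big],$$
where $\xi\sim\mathcal N(0,2I_d/r)$ and $\xi'\sim\mathcal N(0,I_d/(2r))$ are independent auxiliary variables. By symmetry $\hat q$ is real. For $y\in\{1,Y\}$, let $\hat M_{cw}(q,y)$ be the average of $y\,\hat q(X)$ over the next $r$ units of arm $w$.

**Lemma 1.** (Unbiased polynomial weights) *Under Assumptions 2.1–2.2, let $L\ge1$ and $q(t)=\sum_{k=0}^Lq_kt^k$ with $|q_k|\le1/k!$. Given $U_c$ and the treatments in a cluster $c\in B$, the statistic $\hat M_{cw}(q,y)$ has mean $\mathbb E[y\,q(t(X))\mid W=w,U_c]$ and variance at most $\mathbb V_L/m$, where*
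$$\mathbb V_L:=\rho\,\{C(1+\rho/L)\}^L .$$

### 4.2 Taylor and Padé Weights

The weights for $\tau_B$ involve $e^{\pm t}$, which we replace by the Taylor polynomial $E_L(t):=\sum_{k\le L}t^k/k!$. Define
$$\hat\tau_{\rm tay}:=\frac1{|B|}\sum_{c\in B}\Big\{\hat M_{c1}\big(\overline W_c+(1-\overline W_c)E_L(-\,\cdot),\,Y\big)-\hat M_{c0}\big(1-\overline W_c+\overline W_cE_L,\,Y\big)\Big\}.$$

If any weighted effect will do, only the ratio of the control weight to the treated weight has to approximate $e^t$. This calls for rational approximation. Hermite's formula for the numerator of the diagonal Padé approximant of $e^t$ (see Baker and Graves-Morris [1996]) is
$$Q_L(t):=\frac1{(2L)!}\int_0^\infty y^L(y+t)^Le^{-y}\,dy .$$
For even $L$ this polynomial is positive on the real line. Define
$$\hat\tau_{\rm pad}:=\frac{|B|^{-1}\sum_{c\in B}\{\hat M_{c1}(Q_L(-\,\cdot),Y)-\hat M_{c0}(Q_L,Y)\}}{\max\big\{e^{-\kappa^2/2},\ |B|^{-1}\sum_{c\in B}\hat M_{c1}(Q_L(-\,\cdot),1)\big\}} .$$
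Both estimators are set to zero if $B$ is empty.

**Proposition 2.** (Risk bounds) *For every $P\in\mathcal P$ and every even $L\ge\max\{2,\kappa^2/2\}$,*
$$\mathbb E|\hat\tau_{\rm tay}-\tau_B|\le (C/L)^{L/2}+C\sqrt{\mathbb V_L/N},\qquad
\mathbb E\operatorname{dist}(\hat\tau_{\rm pad},\mathcal I(P))\le (C/L)^{L}+C\sqrt{\mathbb V_L/N}.$$

Comment 5: Padé weights square the bias bound and leave the variance bound unchanged. Neither estimator uses an outcome model. Both accept a small amount of confounding, which exact conditioning on $\overline S_c$ does not allow. □

## 5 Extension to General Exponential Families

The estimators above use normality. When $m\to\infty$, at any rate, the consistency threshold does not depend on it.

**Assumption 5.1.** (Exponential family) *Given $U=u$, the density of $(X,W)$ is proportional to $h(x)\exp\{\beta(u)^\top S(x,w)\}$. The function $S$ is known and $\mathbb R^d$-valued, and $h$ is unknown. With $T:=S(X,1)-S(X,0)$ and a fixed constant $K\ge2$,*
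$$|\beta(U)|\le K,\qquad \mathbb E\big[|a^\top T|^p\mid U\big]^{1/p}\le Kp|a|\quad\text{for all }a\in\mathbb R^d,\ p\ge1 .$$

Let $\mathcal P(S)$ be the class defined by Assumptions 2.1 and 5.1. Let $\bar\tau:=n^{-1}\sum_c\mathbb E[Y(1)-Y(0)\mid U_c]$, which differs from $\tau$ by $O_p(n^{-1/2})$.

**Theorem 3.** (General consistency threshold) *Suppose $m\to\infty$. Then*
$$\sup_S\ \inf_{\hat\tau}\ \sup_{\mathcal P(S)}\mathbb E|\hat\tau-\bar\tau|\to0\qquad\text{if and only if}\qquad\log\rho=o(\log N).$$

The proof is in Appendix C.

Comment 6: Sufficiency holds for every $S$, with no sparsity and no knowledge of the within-cluster covariance matrices. Necessity is a worst-case statement, and particular families may be easier. Unlike AI, we require the carrier $h$ to be free of $w$, so any such dependence must be included in $S$. □

## 6 Conclusion

In the Gaussian family studied here, the relevant measure of the size of the sufficient statistic is its dimension per sampled unit in a cluster. Uniform root-$N$ estimation is impossible once $d/m$ diverges. Overlap given the statistic is gone once $d/m$ exceeds a multiple of $\log N$. Polynomial rates persist for every power of $\log N$, and uniform consistency ends at powers of $N$.

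Theorem 1 determines the rates only up to factors $N^{o(1)}$, which may be large in samples of practical size. We have not determined the exponents for unknown covariance matrices or for the general families of Section 5, and we have not derived limiting distributions.

## A Overlap and upper bounds

**Notation:** For a random scalar or vector $Z$, write $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$. Auxiliary symbols are local to each appendix. We use two standard facts throughout.

First, a standard Gaussian vector $Z$ in $k$ dimensions satisfies $\|Z\|_p\le C\sqrt{k+p}$ and $\||Z|^2-k\|_p\le C(\sqrt{kp}+p)$.

Second, if $Z-z_0$ is a centered circular complex Gaussian vector and $f$ is a holomorphic polynomial, then
$$\mathbb Ef(Z)=f(z_0).\tag{A.1}$$
This holds because $Z-z_0$ and $e^{\mathrm i\phi}(Z-z_0)$ have the same distribution, so every nonconstant monomial in $Z-z_0$ has mean zero.

**Proof of Proposition 1:** We predict $W_{ci}$ from $(X_{ci},\overline S_c)$. If $\overline W_c\in\{0,1\}$, predict $\overline W_c$. Otherwise predict the arm whose sample covariate mean is closer to $X_{ci}$.

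Condition on $U_c$ and the treatments, with arm sizes $m_0,m_1\ge1$. Suppose unit $i$ is treated; the other case is symmetric. Let $\Delta$ be the treated mean minus the control mean, and let $Z$ be $X_{ci}$ minus the treated mean. Then $Z\sim\mathcal N(0,(1-1/m_1)I_d)$ is independent of $\Delta\sim\mathcal N(\delta,\sigma^2I_d)$, where $\sigma^2=1/m_0+1/m_1\ge4/m$.

An error requires $Z^\top\Delta\le-|\Delta|^2/2$. This has probability at most
$$\mathbb Ee^{-|\Delta|^2/8}\le(1+\sigma^2/4)^{-d/2}\le(1+1/m)^{-d/2}.$$
On the other hand, every such predictor errs with probability at least $\mathbb E\min\{e_{ci},1-e_{ci}\}\ge\epsilon\,\mathrm{pr}(\epsilon\le e_{ci}\le1-\epsilon)$. This proves the first claim. The second follows from $\log(1+1/m)\ge1/(m+1)$ and a union bound. □

**Proof of Lemma 1:** Condition on $U_c$ and the treatments. Then $\hat\delta\sim\mathcal N(\delta,2I_d/r)$ and $\hat\mu\sim\mathcal N(\bar\mu,I_d/(2r))$ are independent. Hence $a:=\hat\delta+\mathrm i\xi$ and $b:=\hat\mu+\mathrm i\xi'$ are independent circular Gaussian vectors centered at $\delta$ and $\bar\mu$. By (A.1), $\mathbb E\hat q(x)=q(t(x))$, which gives the mean.

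Let $X\sim f_w$ be independent of $(a,b)$, and put $Z:=a^\top(X-b)$. Given $a$, the variable $Z$ is Gaussian, with mean and standard deviation at most $C|a|$ in modulus. Also $\|a\|_p\le C\sqrt{\rho+p}$, because $r\ge\eta m/8$. Thus $\|Z\|_p\le C\sqrt{p(\rho+p)}$.

The $k$-th coefficients of both $q$ and $q'$ are bounded by $1/k!\le(e/k)^k$. Therefore
$$\|q(Z)\|_4+\|q'(Z)\|_4\le2+2\sum_{k=1}^L\{C(\rho+L)/k\}^{k/2}\le\{C(1+\rho/L)\}^{L/2}.\tag{A.2}$$
The last step uses that the summands increase in $k\le L$ when $C\ge e$.

The expected variance of $\hat M_{cw}$ given $(\hat\delta,\hat\mu)$ is at most $\|q(Z)\|_2^2/r$. Its conditional mean is $\mathbb E_{\xi,\xi'}\Psi(a,b)$, where $\Psi(a,b):=\mathbb E[y\,q(Z)\mid a,b]$ is a polynomial with gradients
$$\nabla_a\Psi=\mathbb E[y\,q'(Z)(X-b)\mid a,b],\qquad\nabla_b\Psi=-a\,\mathbb E[y\,q'(Z)\mid a,b].$$
The coordinates of $X-\mu_w$ are orthonormal, so Bessel's inequality gives
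$$|\nabla\Psi|^2\le\{(1+|\mu_w-b|)^2+|a|^2\}\ \mathbb E[|q'(Z)|^2\mid a,b].$$
By the Gaussian Poincaré inequality, Jensen's inequality and Cauchy–Schwarz, the variance of the conditional mean is at most
$$(2/r)\,\mathbb E|\nabla\Psi|^2\le C\rho\,\|q'(Z)\|_4^2/r.$$
Adding the two parts and applying (A.2) completes the proof. □

**Proof of Proposition 2:** There is a constant $c_0>0$, depending on $\eta$, such that
$$\mathrm{pr}(c\notin B\mid U_c)\le e^{-c_0m}.\tag{A.3}$$
For large $m$ this is Chernoff's bound, since $2r\le\eta m/2$. For bounded $m$ it holds because $4r\le m$, so that $\mathrm{pr}(c\in B\mid U_c)\ge\eta^m$.

Thus $|B|$ is binomial with success probability bounded away from zero. It follows that $\mathrm{pr}(B=\emptyset)\le e^{-c_0N}$ and $\mathbb E[\mathbf 1_{B\ne\emptyset}/|B|]\le C/n$. By Lemma 1, each average over $B$ in Section 4.2 differs from its mean given $(U_c,W_{ci})_{c,i}$ by at most $C\sqrt{\mathbb V_L/N}$ in $L^2$. It remains to bound the biases. In either arm, $t=t(X)$ is $\mathcal N(\pm|\delta|^2/2,|\delta|^2)$.

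*Taylor weights.* Unconfoundedness and $f_1=e^tf_0$ give
$$\tau_c=\mathbb E[Y\{\overline W_c+(1-\overline W_c)e^{-t}\}\mid W=1,U_c]-\mathbb E[Y\{1-\overline W_c+\overline W_ce^{t}\}\mid W=0,U_c],$$
with $\overline W_c$ held fixed. The Taylor remainder is at most $|t|^{L+1}e^{|t|}/(L+1)!$. By Cauchy–Schwarz its mean is at most $(C/L)^{L/2}$.

*Padé weights.* The $k$-th coefficient of $Q_L$ is
$$\frac1{k!}\prod_{l=0}^{k-1}\frac{L-l}{2L-l}\le\frac1{k!},$$
so Lemma 1 applies. A shift of the integration variable gives
$$e^tQ_L(-t)-Q_L(t)=\frac1{(2L)!}\int_{-t}^0y^L(y+t)^Le^{-y}dy .$$
The modulus of this expression is at most $|t|^{2L+1}e^{|t|}/(2L)!$, whose mean is at most $(C/L)^L$.

Put $\omega_c:=Q_L(-t)f_1>0$ and $g_0(x):=\mathbb E[Y(0)\mid X=x,U_c]$. The conditional mean of the $c$-th term in the numerator of $\hat\tau_{\rm pad}$ is
$$\int\tau(x,U_c)\,\omega_c(x)\,dx+\int g_0\,\{e^tQ_L(-t)-Q_L(t)\}f_0\,dx ,$$
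and the second integral is at most $(C/L)^L$ in modulus.

The conditional mean of the $c$-th term in the denominator is $\int\omega_c$. We can write $Q_L(t)=\mathbb E(1+t/\Gamma)^L$, where $\Gamma\sim\mathrm{Gamma}(2L+1,1)$ and $\mathbb E\Gamma^{-1}=1/(2L)$. Since $L$ is even, Jensen's inequality gives
$$\int\omega_c\ge\{1-\kappa^2/(4L)\}^L\ge e^{-\kappa^2/2}.$$
So the truncation in the denominator can only move it closer to $|B|^{-1}\sum_B\int\omega_c$.

Consequently $\hat\tau_{\rm pad}$ differs in $L^1$ by at most $(C/L)^L+C\sqrt{\mathbb V_L/N}$ from
$$\frac{\sum_{c\in B}\int\tau(x,U_c)\,\omega_c(x)\,dx}{\sum_{c\in B}\int\omega_c(x)\,dx}\ \in\ \mathcal I(P)\subset[-2,2].$$
For both estimators, the event $B=\emptyset$ contributes at most $2e^{-c_0N}$, which is absorbed in the bound. □

**Proof of the upper bounds in Theorems 1 and 2:** In Theorem 1, take an even $L\sim\alpha\log N/\log\log N$. Then
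$$C^L=N^{o(1)},\qquad L^L=N^{\alpha+o(1)},\qquad\mathbb V_L=N^{\alpha(\bar\gamma-1)+o(1)}.$$
Proposition 2 gives the stated rates with $\alpha=1/\bar\gamma$ for $\hat\tau_{\rm tay}$ and $\alpha=1/(\bar\gamma+1)$ for $\hat\tau_{\rm pad}$.

The $\tau_c$ are bounded and i.i.d. with mean $\tau$. By (A.3), $\mathbb E|\tau_B-\tau|\le C(n^{-1/2}+e^{-c_0m})$, which gives the statement about $\tau$.

If $\log\rho=o(\log N)$, then $\mathbb V_L/N\to0$ for each fixed $L$. Hence $\limsup\mathcal R_{\rm ate}\le(C/L)^{L/2}$ for all large even $L$, and so $\mathcal R_{\rm ate}\to0$. □

## B Lower bounds

We use the family of Section 3.3. Within a cluster define
$$V_i:=(2W_i-1)X_i,\qquad \widetilde Y_i:=(2W_i-1)Y_i,\qquad\zeta_i:=V_i^*\theta/s^2 .$$
Then $V_i=\theta+\xi_i$, where the $\xi_i$ are i.i.d. $\mathcal{CN}(0,2I_D)$. Given $\theta$ and $V=(V_1,\dots,V_m)$, the $\widetilde Y_i$ are independent signs with means $G(\zeta_i)$. The treatments are independent of $(\theta,V,\widetilde Y)$ and can be ignored.

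Expectations are under $\widetilde P_G$ unless marked otherwise. Divergences refer to the observed data from all $n$ clusters unless stated otherwise. Since $D|\theta|^2/s^2\sim\mathrm{Gamma}(D,1)$, Chernoff's bound gives
$$\mathrm{pr}(\Omega^c)\le2^De^{-2D}\le e^{-D}.$$

### B.1 Two lemmas

Assume in this subsection that $D\ge2m$, so that $\rho$ and $D/m$ agree up to constant factors. Put $\sigma^2:=s^2/D$. The posterior of $\theta$ given $V$ is $\mathcal{CN}(\bar\theta,vI_D)$, where
$$v=\frac{2\sigma^2}{2+m\sigma^2},\qquad\bar\theta=\frac v2\sum_{l=1}^mV_l .$$
In particular, $\theta-\bar\theta$ is independent of $V$. Write
$$\zeta_i=1+a_i+z_i,\qquad a_i:=V_i^*\bar\theta/s^2-1,\qquad z_i:=V_i^*(\theta-\bar\theta)/s^2 .$$

For $J\subset\{1,\dots,m\}$, let $\Pi_J$ be the projection on the complex span of $(V_l)_{l\in J}$. Let $\mathcal F_J$ be generated by $V$ and $(\zeta_l)_{l\in J}$, or equivalently by $V$ and $\Pi_J\theta$. Given $\mathcal F_J$, the variables $z_i$ with $i\notin J$ are jointly circular Gaussian, with means and variances
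$$z_i^J:=V_i^*\Pi_J(\theta-\bar\theta)/s^2,\qquad v_i^J:=v\,(|V_i|^2-|\Pi_JV_i|^2)/s^4 .$$

**Lemma B1.** (Posterior moments) *For $2\le p\le D$ and $i\notin J$,*
$$\|a_i\|_p+\|v_i^J-2/s^2\|_p\le C\sqrt{p/\rho},\qquad\|z_i\|_p\le C\sqrt p,\qquad\|z_i^J\|_p\le C\sqrt{(p/\rho)(1+p/m)} .$$

*Proof.* Marginally $V_i\sim\mathcal{CN}(0,(2+\sigma^2)I_D)$. Therefore $\|V_i\|_{2p}\le C\sqrt D$ and
$$\Big\|\frac{|V_i|^2}{D(2+m\sigma^2)}-1\Big\|_p\le C\Big(\sqrt{p/D}+m/D\Big).\tag{B.1}$$

By Gaussian regression, $\sum_{l\ne i}V_l=\beta V_i+R$. Here $\beta=(m-1)\sigma^2/(2+\sigma^2)\le Cm/D$, and $R$ is independent of $V_i$, centered and isotropic. Its coordinate variance is at most $2m+m^2\sigma^2\le Cm$, so $\|V_i^*R\|_p\le C\sqrt{pmD}$. Since
$$a_i=\frac{(1+\beta)|V_i|^2+V_i^*R}{D(2+m\sigma^2)}-1,$$
we obtain $\|a_i\|_p\le C\sqrt{pm/D}$.

Next, $|\Pi_JV_i|\le|\theta|+|\Pi_J\xi_i|$. The vector $\xi_i$ is independent of $\Pi_J$, which has rank at most $m$. Hence $\|\Pi_JV_i\|_{2p}\le C\sqrt{m+p}$. Together with (B.1), this gives
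$$\|v_i^J-2/s^2\|_p\le C\{\sqrt{p/D}+(m+p)/D\}\le C\sqrt{pm/D}.$$

Finally, given $V$, the variables $z_i$ and $z_i^J$ are centered Gaussian with variances at most $C|V_i|^2/D$ and $C|\Pi_JV_i|^2/D$. This yields the last two bounds. □

The second lemma handles the dependence among the outcomes in a cluster by revealing the indices $\zeta_l$ of all other units. Let $P_0$ denote $P_G$ with $G\equiv0$.

**Lemma B2.** (Information bound) *Let $J=\{2,\dots,m\}$ and $\bar G:=\mathbb E[G(\zeta_1)\mid\mathcal F_J]$. Then*
$$\mathrm{KL}(P_G\,\|\,P_0)\le N\big(4\,\mathbb E\bar G^2+5\|G\|_\infty^2e^{-D}\big).$$

*Proof.* Write $\mathbb E_\Omega$ for expectation under $P_G$, and let $b:=\mathbb E_\Omega[G(\zeta_1)\mid\mathcal F_J]$. The distribution of $V$ does not depend on $G$. A sign with mean $y$ has divergence at most $y^2$ from a fair sign. By the chain rule, the divergence for one cluster is therefore at most
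$$\sum_{i=1}^m\mathbb E_\Omega\Big[\big(\mathbb E_\Omega[G(\zeta_i)\mid V,\widetilde Y_1,\dots,\widetilde Y_{i-1}]\big)^2\Big].$$
Given $V$ and $(\zeta_l)_{l\ne i}$, the earlier outcomes are independent of $\theta$. By Jensen's inequality and exchangeability, the sum is at most $m\,\mathbb E_\Omega b^2$.

It remains to remove the conditioning on $\Omega$. Put $\epsilon:=\|G\|_\infty^2e^{-D}$. Since $\mathrm{pr}(\Omega)\ge1/2$ and $|b|\le\|G\|_\infty$,
$$\mathbb E_\Omega b^2=\mathbb E_\Omega[G(\zeta_1)b]\le2\,\mathbb E[\bar Gb]+2\epsilon\le2\,\mathbb E\bar G^2+\tfrac12\mathbb Eb^2+2\epsilon .$$
Substitute $\mathbb Eb^2\le\mathbb E_\Omega b^2+\epsilon$ and rearrange. □

### B.2 Proof of the lower bound in Theorem 2

Fix $k$. By Le Cam's two-point bound, it suffices to find two distributions in $\mathcal P_{\rm const}$ with effects $0$ and $2\lambda$ and divergence at most $1/8$, where $\lambda$ is of order $\min\{1,\rho^k/\sqrt N\}$.

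If $\rho<8k+6$, take $\mu_0=\mu_1=0$ and fair treatment assignment. Let $Y(w)$ be a sign with mean $0$ under one distribution and $(2w-1)\lambda$ under the other. The divergence is at most $N\lambda^2$, which suffices.

Now suppose $\rho\ge8k+6$, so that $D\ge\max\{2m,4k\}$. Let $\varphi$ be the $\mathcal N(1,1/s^2)$ density. The functions
$$x^l\varphi(x)-(-x)^l\varphi(-x),\qquad l=0,\dots,4k,$$
are linearly independent on $[0,1]$. Indeed, a dependence would give a nonzero polynomial $q$ with $q(x)e^{2s^2x}=q(-x)$, which is impossible. Their Gram matrix is thus invertible. Taking a suitable element of their span and extending it to an odd function supported on $[-1,1]$, we obtain a bounded odd $F$ with
$$\int\{1-F(x)\}\,x^l\varphi(x)\,dx=0,\qquad l=0,\dots,4k.\tag{B.2}$$
Let $G(\zeta):=\lambda\{1-F(\operatorname{Re}\zeta)\}$ with $\lambda\le1/(1+\|F\|_\infty)$. The conditional effect equals $2\lambda$ everywhere.

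Let $\psi(x,u)$ be the mean of $1-F$ under $\mathcal N(1+x,u/2)$. A partial derivative of $\psi$ of order $l$ at $(0,2/s^2)$ is the integral of $(1-F)\varphi$ against a polynomial of degree at most $2l$. By (B.2), all derivatives of order below $2k$ vanish there. Since $\psi$ is bounded, and smooth near that point,
$$|\psi(x,u)|\le C_k(|x|+|u-2/s^2|)^{2k}\qquad\text{for all }x\in\mathbb R,\ u\ge0 .$$

We have $\bar G=\lambda\psi(\operatorname{Re}(a_1+z_1^J),v_1^J)$. Lemma B1 with $p=4k$ gives $\mathbb E\bar G^2\le C_k\lambda^2\rho^{-2k}$. Also $e^{-D}\le C_k\rho^{-2k}$. Lemma B2 now yields
$$\mathrm{KL}(P_G\,\|\,P_0)\le C_kN\lambda^2\rho^{-2k},$$
which proves (3.1).

If $\log\rho$ is not $o(\log N)$, then $\rho\ge N^b$ along a subsequence for some $b>0$. Taking $k\ge1/(2b)$ in (3.1) shows that none of the three risks tends to zero. □

### B.3 Proof of the lower bounds in Theorem 1

For $\gamma\le1$ the bounds follow from (3.1). Suppose $\gamma>1$. We treat $\mathcal R_{\rm ate}$ as case $j=1$ and $\mathcal R_{\rm const}$ as case $j=2$. Fix $\epsilon\in(0,1/8)$ and choose an integer $L$ and numbers $x,\lambda$ with
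$$L\sim\frac{\log N}{(\gamma+j-1)\log\log N},\qquad x:=\sqrt{L/\rho},\qquad\lambda:=N^{-2\epsilon}L^{-jL/2}.$$
Then $x\to0$, $D/\log N\to\infty$ and $C^L=N^{o(1)}$. Moreover,
$$\lambda=N^{-\frac{j}{2(\gamma+j-1)}-2\epsilon+o(1)},\qquad\lambda x^L=N^{-1/2-2\epsilon+o(1)}.\tag{B.3}$$
For large $N$, Lemma B1 applies to every $p\ge2$ that is at most a fixed multiple of $L$.

**Step 1: the outcome function.** Let $H:=H_j$ be as in (3.3). In both cases
$$H(1+u)=\sum_{k=L}^{jL}b_ku^k,\qquad\sum_k|b_k|\le3^L.\tag{B.4}$$
For $H_2$, this follows by integrating $\{-u(2+u)\}^{L-1}$ and noting that the denominator in (3.3) is at least $1/L$.

Let $\operatorname{clip}$ denote projection on $[-N^{-\epsilon},N^{-\epsilon}]$, and define
$$G(\zeta):=\lambda+\operatorname{clip}\big(\lambda\operatorname{Re}H(\zeta)-\lambda\big).$$
Then $\|G\|_\infty\le2N^{-\epsilon}$.

By Lemma B1, $\|\pm\zeta_i-1\|_p\le C\sqrt p$. With (B.4) this gives, for each fixed $p$,
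$$\|\lambda H(\pm\zeta_i)\|_p\le\lambda(C_pL)^{jL/2}=N^{-2\epsilon+o(1)}.\tag{B.5}$$
For every $l\ge1$ we have $|y-\operatorname{clip}(y)|\le|y|^{l+1}N^{\epsilon l}$. Hence, for all fixed $p$ and $k$,
$$\|G(\pm\zeta_i)-\lambda\operatorname{Re}H(\pm\zeta_i)\|_p=O(N^{-k}).\tag{B.6}$$

**Step 2: separation of the estimands.** We compare $P_G$ with $P_{-G}$. If $j=2$, both $H-1$ and $\operatorname{clip}$ are odd. The conditional effects are therefore exactly $2\lambda$ and $-2\lambda$.

If $j=1$, then $\tau_c=\mathbb E[G(\zeta_1)+G(-\zeta_1)\mid\theta]$. Given $\theta$, the variable $\zeta_1$ is circular Gaussian with real mean $y=|\theta|^2/s^2$. By (A.1),
$$\mathbb E[H(\zeta_1)+H(-\zeta_1)\mid\theta]=(1-y)^L+(1+y)^L\ge2 .$$
So $\tau_c$ is at least $2\lambda$ minus an error. By (B.6), the mean absolute value of that error is $O(N^{-3})$, and this remains true after conditioning on $\Omega$. Since $\lambda\ge N^{-1}$ for large $N$, we get $\tau\ge\lambda$ under $P_G$. By Markov's inequality and a union bound, also $\min_c\tau_c\ge\lambda$ with probability tending to one, and then $\tau_B\ge\lambda$. Under $P_{-G}$ the signs are reversed.

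It remains to show that $\mathrm{TV}(P_G,P_{-G})\to0$. Passing to subsequences, we may treat $m\ge L$ and $m<L$ separately.

**Step 3: clusters with $m\ge L$.** Let $J=\{2,\dots,m\}$. By (A.1),
$$\mathbb E[H(\zeta_1)\mid\mathcal F_J]=H(1+a_1+z_1^J).$$
Lemma B1 gives $\|a_1+z_1^J\|_{4L}\le Cx$. By (B.3), (B.4) and (B.6),
$$\|\bar G\|_2\le\lambda(Cx)^L+O(N^{-1})=N^{-1/2-2\epsilon+o(1)}.$$
Lemma B2 gives $\mathrm{KL}(P_{\pm G}\,\|\,P_0)\to0$. The claim follows from Pinsker's inequality and the triangle inequality.

**Step 4: clusters with $m<L$.** Here revealing all the other indices loses too much, so we expand the likelihood. Since $\mathrm{TV}(P_{\pm G},\widetilde P_{\pm G})\le ne^{-D}\to0$, we can work with $\widetilde P_{\pm G}$.

Given $V$, the density of $\widetilde Y$ relative to fair signs is
$$\Lambda_\pm=\mathbb E\Big[\prod_{i=1}^m\{1\pm\widetilde Y_iG(\zeta_i)\}\,\Big|\,V\Big]=\sum_{A\subset\{1,\dots,m\}}(\pm1)^{|A|}M_A\prod_{i\in A}\widetilde Y_i ,$$
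where the signs are held fixed in the expectation and $M_A:=\mathbb E[\prod_{i\in A}G(\zeta_i)\mid V]$. For large $N$ we have $\Lambda_-\ge(1-2N^{-\epsilon})^m\ge1/2$. The products of signs are orthonormal. So the $\chi^2$ divergence between the two distributions for one cluster is at most
$$8\sum_{|A|\text{ odd}}\mathbb EM_A^2.\tag{B.7}$$

Let $\nu_0:=\lceil2/\epsilon\rceil$. Sets with $|A|>\nu_0$ contribute at most $8\sum_{\nu>\nu_0}(4mN^{-2\epsilon})^\nu=O(N^{-2})$. There are only $N^{o(1)}$ other sets. Fix one of them, with odd size $\nu\le\nu_0$.

By (B.5), (B.6) and Hölder's inequality, replacing $G$ by $\lambda\operatorname{Re}H$ changes $M_A$ by $O(N^{-1})$ in $L^2$. After this replacement, $M_A$ is the average over partitions $A=I\cup J$ of
$$\lambda^\nu\,\mathbb E\Big[\prod_{i\in I}H(1+a_i+z_i)\prod_{i\in J}\overline{H(1+a_i+z_i)}\ \Big|\ V\Big].\tag{B.8}$$
Since $\nu$ is odd, after taking a complex conjugate if necessary we may assume $|I|\ge1$ and $|J|\le(\nu-1)/2$.

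Use (B.4) to expand the product in (B.8) into monomials in $(a_i,z_i)_{i\in I}$ and $(\bar a_i,\bar z_i)_{i\in J}$. The absolute values of the coefficients sum to at most $12^{\nu L}$. Consider a monomial with total degree $\ell$ in the $a_i$ and $\bar a_i$, degree $k$ in the $z_i$, and degree $k'$ in the $\bar z_i$.

Given $V$, the vector $z$ is centered and circular. So the conditional mean of the monomial vanishes unless $k=k'$. In that case (B.4) implies
$$\ell+k\ge L|I|\ge L,\qquad k\le jL|J|\le jL(\nu-1)/2 .\tag{B.9}$$

Now condition first on $\mathcal F_J$. The factors $\bar z_i$ with $i\in J$ are then fixed, and the monomial is holomorphic in $(z_i)_{i\in I}$. By (A.1), each such $z_i$ may be replaced by $z_i^J$. For $p=4\nu L$, Lemma B1 gives
$$\|a_i\|_p\le C_\nu x,\qquad\|z_i^J\|_p\le C_\nu x\sqrt L,\qquad\|z_i\|_p\le C_\nu\sqrt L .$$
The monomial has at most $2\nu L$ factors. By Hölder's inequality and (B.9), its conditional mean given $V$ has $L^2$ norm at most
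$$C_\nu^L\,x^{\ell+k}L^k\le C_\nu^L\,x^LL^{jL(\nu-1)/2}.$$

Since $\lambda^{\nu-1}L^{jL(\nu-1)/2}\le1$, we conclude from (B.3) that
$$\|M_A\|_2\le C_\nu^L\lambda x^L+O(N^{-1})=N^{-1/2-2\epsilon+o(1)}.$$
Thus (B.7) is at most $N^{-1-4\epsilon+o(1)}$. The Kullback–Leibler divergence for $n\le N$ clusters is at most $n$ times this quantity, so it tends to zero. Hence $\mathrm{TV}(P_G,P_{-G})\to0$.

**Step 5: conclusion.** The two distributions are asymptotically indistinguishable. With probability tending to one, the estimand is at least $\lambda$ under $P_G$ and at most $-\lambda$ under $P_{-G}$. Every estimator therefore has maximal risk at least $(1/2-o(1))\lambda$. Since $\epsilon$ can be arbitrarily small, (B.3) gives the exponent $1/(2\gamma)$ for $j=1$ and $1/(\gamma+1)$ for $j=2$. The bound for $\mathcal R_{\rm any}$ follows from $\mathcal R_{\rm any}\ge\mathcal R_{\rm const}$. □

## C General exponential families

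**Proof of Theorem 3:** For necessity, take $\kappa=1$ in Appendix B.2. Those distributions belong to $\mathcal P(S)$ with $S(x,w)=(w-1/2)x$, $\beta=\mu_1-\mu_0$, and $h$ the standard normal density. Indeed $T=X$, and given $U$ we have $\|a^\top X\|_p\le(1/2+\sqrt p)|a|\le2p|a|$. Their effects are constant, so $\bar\tau=\tau$ and the lower bound in (3.1) applies.

For sufficiency we work within one cluster, conditionally on $U$. Constants may depend on $K$, but not on $S$, $d$ or the distribution.

Call a functional $b$ of the within-cluster distribution, with values in $\mathbb R$ or $\mathbb R^d$, *tractable* if it is uniformly bounded and has the following property. There are constants $A$ and $r_0$ such that, from any $r\ge r_0$ units, one can form an unbiased estimator $\hat b$ with
$$\|a^\top(\hat b-b)\|_p\le C_p(1+d/r)^A\,|a|/\sqrt r\qquad\text{for all }a\text{ and all }p\ge2 .\tag{C.1}$$
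Summing over coordinates shows that (C.1) implies $\|\hat b\|_p\le C_p(1+d/r)^{A+1/2}$. The zero functional is tractable, and so are linear combinations of tractable functionals.

**Step 1: closure.** Let $b\in\mathbb R^d$ be tractable, let $y$ be a known bounded function of $(W,Y)$, and let $k\ge0$. We claim that $\mathbb E[y(b^\top T)^kT]$ and $\mathbb E[y(b^\top T)^k]$ are tractable. We treat the first; the second is handled in the same way.

Form $k+1$ disjoint blocks of $\lfloor r/(k+1)\rfloor$ units. Compute independent estimators $\hat b_1,\dots,\hat b_k$ from the first $k$ blocks, and average $yT\prod_l\hat b_l^\top T$ over the last block. This estimator is unbiased.

Given the $\hat b_l$, its inner product with $a$ deviates from its conditional mean by at most $C_p|a|r^{-1/2}\prod_l|\hat b_l|$ in $L^p$. This follows from the Marcinkiewicz–Zygmund and Hölder inequalities.

The conditional mean is a multilinear form in $(a,\hat b_1,\dots,\hat b_k)$, and its norm is bounded by Assumption 5.1. Replace the $\hat b_l$ by $b$ one at a time. Each difference has the form $v^\top(\hat b_l-b)$, where $v$ is independent of $\hat b_l$ and $|v|\le C|a|\prod_{l'\ne l}(1+|\hat b_{l'}|)$. Applying (C.1) given $v$ proves the claim.

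**Step 2: polynomial approximation.** We use a classical case of Bernstein's weighted approximation problem (see Lubinsky [2007]). For a bounded continuous $f$ and any $c_1,\epsilon>0$, there is a polynomial $q$ with $|f(t)-q(t)|\le\epsilon e^{c_1|t|}$ on all of $\mathbb R$. If $c_1$ is small enough, depending on $K$, Assumption 5.1 then gives
$$\|f(b^\top T)-q(b^\top T)\|_2\le2\epsilon\qquad\text{whenever }|b|\le2K+1.\tag{C.2}$$

**Step 3: a tractable propensity score.** The within-cluster propensity score is $\pi:=\Lambda(\beta^\top T)$, where $\Lambda$ is the logistic function. The loss
$$\ell(b):=\mathbb E[\log(1+e^{b^\top T})-Wb^\top T]$$
is convex and minimized at $\beta$, and its Hessian is at most $K^2I_d$.

Start at $b_0=0$ and iterate
$$b_{l+1}:=b_l-K^{-2}\,\mathbb E[\{\Lambda(b_l^\top T)-W\}T].$$
This map is nonexpansive and fixes $\beta$, so $|b_l|\le2K$. The standard bound for gradient descent (Beck and Teboulle [2009]) gives $\ell(b_J)-\ell(\beta)\le K^2|\beta|^2/(2J)$. By Pinsker's inequality,
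$$\|\Lambda(b_J^\top T)-\pi\|_2\le K^2/(2\sqrt J).$$

Now run the same iteration with $\Lambda$ replaced by a polynomial from (C.2), and call the iterates $\tilde b_l$. Each step adds an error of at most $4\epsilon/K$ as long as $|\tilde b_l|\le2K+1$. For small $\epsilon$, nonexpansiveness and induction give $|\tilde b_l-b_l|\le1/J$ for all $l\le J$. By Step 1, $\tilde b_J$ is tractable, and
$$\|\Lambda(\tilde b_J^\top T)-\pi\|_2\le C/\sqrt J .$$

**Step 4: weighting.** For $\epsilon'\in(0,1/2)$ let $f(t):=1/\max\{\Lambda(t),\epsilon'\}$. Unconfoundedness and $|Y(1)|\le1$ give
$$\big|\mathbb E[WYf(\tilde b_J^\top T)]-\mathbb EY(1)\big|\le\mathbb E\big|\pi f(\tilde b_J^\top T)-1\big|\le\mathrm{pr}(\pi<\epsilon')+\frac{C}{\epsilon'^2\sqrt J}.$$
Since $\mathbb E|\beta^\top T|\le K^2$, the first term tends to zero uniformly as $\epsilon'\to0$. Choose $\epsilon'$ small, then $J$ large, and then replace $f$ by a polynomial using (C.2). Treat the control arm in the same way.

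For every $\epsilon>0$, this yields a tractable scalar functional that is uniformly within $\epsilon$ of $\mathbb E[Y(1)-Y(0)\mid U]$. Once $m\ge r_0$, estimate it in each cluster and average over clusters. By (C.1) and independence across clusters, the risk is at most
$$\epsilon+C_\epsilon\,\rho^{A_\epsilon}/\sqrt N .$$
If $\log\rho=o(\log N)$, the second term tends to zero. Since $\epsilon$ is arbitrary, the theorem follows. □
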